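# How Far Can a Score Correct? The Exact Cost of Directional Correction in Plug-and-Play Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

The AC-DC denoiser of Shrestha and Fu (2026) uses a *directional correction* (DC) to return an overly noisy iterate to the noisy data manifold on which a score was trained. Its analysis assumes enough smoothness to make the correction a log-concave sampling problem. We determine the cost of the correction without this assumption. For priors supported in a ball of $\mathbb R^d$, the worst-case number of score evaluations is $\exp(d\mathcal E+o(d))$, where $\mathcal E>0$ is an explicit function of the signal-to-noise ratio and the noise mismatch. The lower bound covers every adaptive algorithm that uses scores at or below the target noise level, even if these are uniformly accurate off the manifold. A particle method attains it for every prior, using one noise level. The same exponent limits recovery: with fewer evaluations, no such algorithm beats linear shrinkage in the worst case, even on priors whose Bayes error is negligible.

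## 1 Introduction

Plug-and-play (PnP) methods solve inverse problems by alternating between fitting the measurements and denoising. A score function gives an optimal denoiser for one particular noise level, but the iterates of an optimization algorithm usually carry a different amount of noise.

Shrestha and Fu (2026) address this mismatch inside ADMM. Their AC-DC denoiser adds Gaussian noise of level $\sigma$, removes the excess noise of level $\sigma_s$ by conditional Langevin dynamics, and then denoises. The middle stage, DC, uses the score at level $\sigma$ only.

**Challenges.** Their guarantees for AC-DC, including those with finitely many DC steps, require $\sigma^2+\sigma_s^2<1/M$, where $M$ is the Lipschitz constant of the clean score. This is restrictive. Their measurements suggest $M\ge50$, whereas their schedule has $\sigma^2+\sigma_s^2>0.08$ throughout. They motivate DC by the milder relation $\sigma_s\ll\sigma$, and they leave open both recoverability and the reduction of score evaluations. This raises the question of what *any* implementation of DC can achieve without log-concavity.

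**Contributions.** We answer this question at the level of the exact exponent.

▶ *A lower bound for all correctors.* We construct priors on which an algorithm needs $\exp(d\mathcal E-o(d))$ evaluations merely to reach the noisy data manifold. A variant gives the same barrier for signal recovery.

▶ *A matching corrector.* A population of particles samples the DC target with $\exp(d\mathcal E+o(d))$ evaluations. It needs no assumption on the prior beyond bounded support.

As the signal-to-noise ratio grows, the base of the exponential takes a simple form:
$$e^{\mathcal E}\to\sqrt{\frac{T}{1+\log T}},\qquad T=1+\frac{\sigma_s^2}{\sigma^2}.$$

**Notation.** We rescale so that $\sigma=1$. The density of $\mathcal N(0,tI_d)$ is $\phi_t$, and $p_t=p_{\rm data}*\phi_t$. Further conventions are in Appendix A.1.

## 2 Background

**The AC-DC Denoiser.** Given an iterate $\tilde z$, the AC stage forms $z=\tilde z+\xi$ with $\xi\sim\mathcal N(0,I)$. Starting from $w=z$, the DC stage repeats
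$$w\leftarrow w+\eta\Big(\frac{z-w}{\sigma_s^2}+\nabla\log p_1(w)\Big)+\sqrt{2\eta}\,\xi \tag{1}$$
$J$ times with fresh noise. Its target has density proportional to $p_1(w)\phi_{\sigma_s^2}(z-w)$. The last stage applies Tweedie's formula, $\mathbb E[X\mid X+\sqrt t\,\xi=w]=w+t\nabla\log p_t(w)$, at $t=1$.

**The Correction Problem.** We study the case in which the Gaussian approximation behind (1) is exact, so that $\tilde z$ is a clean signal plus $\mathcal N(0,\sigma_s^2I)$ noise. With $T=1+\sigma_s^2$, let
$$X\sim p_{\rm data},\qquad W=X+\xi,\qquad Z=W+\sqrt{T-1}\,\xi'.$$
The input of DC is distributed as $Z$, and its target is the law of $W$ given $Z$. A perfect corrector therefore produces an output with law $p_1$.

We also allow $T=\infty$, meaning that $Z$ carries no information. The task is then to sample $p_1$ from its score.

**Assumption 1 (Bounded support).** $p_{\rm data}$ is a probability measure on $\mathcal X=\{x:\|x\|^2\le Sd\}$.

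Here $S$ is the signal-to-noise ratio. Images in $[-1,1]^d$ have $S=1/\sigma^2$.

**Assumption 2 (Uniformly accurate scores).** The oracle is a fixed function $\hat s$ with $\|\hat s(w,t)-\nabla\log p_t(w)\|\le\zeta$ for all $w\in\mathbb R^d$ and $t\in(0,1]$, where $0<\zeta\le1$.

This is more than score matching provides, since accuracy holds arbitrarily far from the data. Levels $t<1$ are included to cover ODE denoisers and decreasing schedules.

**Definition 1.** An *$N$-query algorithm* receives $Z$, makes at most $N$ adaptive oracle calls, and returns a point $\widehat W$. It may use randomness and unlimited computation. The *correction complexity* $N^*$ is the least $N$ for which some such algorithm achieves
$${\rm TV}\big((Z,\widehat W),(Z,W)\big)\le\epsilon \tag{2}$$
for all priors and oracles satisfying Assumptions 1 and 2.

## 3 Proposed Approach

**The Exponent.** Let $\lambda>0$ be the unique root of
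$$(1+S/T)\,e^{\lambda}+\lambda=1+S, \tag{3}$$
and define
$$\mathcal E=\psi(\lambda),\qquad \psi(u)=\tfrac12\big[u-\log(1+u-u^2/S)\big]. \tag{4}$$

**Population DC.** For $j=0,\dots,d$, set
$$\lambda_j=\lambda(1-j/d),\qquad a_j=1-\lambda_j/S,\qquad t_j=(1+\lambda_ja_j)/a_j^2 .$$
Lemma 1 shows that $T>t_0>\dots>t_d=1$. Put $\Delta_j=t_{j-1}-t_j$ and
$$q(\cdot\mid z)=\mathcal N\Big(\frac{S+t_0}{S+T}\,z,\ \frac{(S+t_0)(T-t_0)}{S+T}\,I\Big).$$
We estimate $p_1(w)/p_1(0)$ by integrating the score along a segment:
$$\hat p(w)=\exp\Big(\frac1H\sum_{h=1}^H\big\langle \hat s(hw/H,1),\,w\big\rangle\Big).$$

> **Algorithm 1: Population DC with input $z$ and $n$ particles**
>
> 1. **Jump.** Draw $w_0^1,\dots,w_0^n$ independently from $q(\cdot\mid z)$. Give $w_0^i$ the weight $\hat p(a_0w_0^i)/\phi_{S+t_0}(w_0^i)$.
> 2. **Select and move.** For $j=1,\dots,d$, do the following independently for each $i$. Choose a parent $\bar w$ from generation $j-1$ with probability proportional to its weight. Draw $w_j^i\sim\mathcal N(\bar w,\Delta_jI)$ and give it the weight $\hat p(a_jw_j^i)/\hat p(a_{j-1}\bar w)$.
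> 3. **Output.** Return a particle of generation $d$, chosen with probability proportional to its weight.

The algorithm balances two costs. The jump guesses a point at level $t_0$ without using the score. Its cost per dimension is the capacity gap $\frac12\log\frac{1+S/t_0}{1+S/T}$.

The later steps replace the unavailable density $p_{t_j}$ by $a_j^dp_1(a_j\,\cdot)$. Their cost per dimension is at most $\psi(\lambda_j)$. Resampling lets the same population pay each cost in turn, so only the largest one matters. Equation (3) makes the two largest costs equal.

**The Hard Prior.** We mix a random codebook, of rate close to the capacity at level $T$, with a small amount of truncated $\mathcal N(0,(S-\lambda)I)$. Except near a codeword, this background determines the score at all levels $t\le1$. The background has a smaller variance than the codewords, which limits what an algorithm gains by shrinking its queries toward the origin.

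## 4 Complexity Analysis

Throughout, $d\ge2$ and $\epsilon\in(0,1)$. Constants $C$ depend only on $S$ and $\epsilon$, and in particular not on $T\in(1,\infty]$.

### 4.1 A Lower Bound for All Algorithms

**Theorem 1.**

(a) **(Correction)** *Suppose that*
$$N+1\le\zeta\,d^{-C}\exp\big(d\mathcal E-C\lambda\sqrt d\big).$$
*For every $N$-query algorithm, there are a prior and an oracle satisfying Assumptions 1 and 2 such that ${\rm TV}({\rm Law}(\widehat W),p_1)\ge1-\epsilon$.*

(b) **(Recovery)** *Fix $S$, $T<\infty$ and $\kappa>0$. Let $\zeta=e^{-o(d)}$ and $N\le e^{d(\mathcal E-\kappa)}$. For every sequence of $N$-query algorithms with outputs $\widehat X$, there are priors and oracles satisfying Assumptions 1 and 2 such that*
$$\mathbb E\|\mathbb E[X\mid Z]-X\|^2=o(d),\qquad \mathbb E\|\widehat X-X\|^2\ge(1-o(1))\,\frac{ST}{S+T}\,d .$$

Appendix B contains the proof. Part (a) says that the output misses the noisy data manifold, even if we do not ask it to remain faithful to the input.

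The error in part (b) is attained by the linear estimator $SZ/(S+T)$, which makes no queries. Part (b) applies to a whole run of ADMM-PnP on the denoising problem $y=Z$, with any penalties and any noise schedule that stays at or below level 1. The loss there is strongly convex. In contrast, one exact score evaluation at level $T$ would return $\mathbb E[X\mid Z]$.

### 4.2 A Matching Upper Bound

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\zeta\le1/(Cd)$. For suitable $n$ and $H$, independent of the prior, Algorithm 1 satisfies (2). It makes at most*
$$d^{C}\exp\big(d\mathcal E+C\lambda\sqrt{d\log d}\big)$$
*queries, all at level $t=1$.*

Appendix C contains the proof.

### 4.3 The Exact Exponent and Its Consequences

**Theorem 3.** *Fix $S>0$ and $\epsilon\in(0,1)$.*

(a) **(Exact exponent)** *For fixed $T\in(1,\infty]$, if $\zeta=e^{-o(d)}$ and $\zeta=o(1/d)$, then*
$$\lim_{d\to\infty}\frac1d\log N^*=\mathcal E .$$

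(b) **(Tractable mismatch)** *Let $\zeta=d^{-2}$ and let $\sigma_s$ depend on $d$. Then $N^*=d^{O(1)}$ as $d\to\infty$ if and only if $\sigma_s/\sigma=O\big((\log d/d)^{1/4}\big)$.*

(c) **(Langevin DC with exact scores)** *Fix $T<\infty$ and $\kappa>0$. Run (1) with $\eta\le1$ and $J\le e^{(2/3-\kappa)d\mathcal E}$. For large $d$, there is a prior on $\mathcal X$ for which the output law is at total variation distance at least $1-\epsilon$ from $p_1$.*

Appendix D contains the proof. Expanding (3) and (4) gives
$$\mathcal E\sim\frac{S}{4(S+2)}\Big(\frac{\sigma_s}{\sigma}\Big)^4\quad(\sigma_s/\sigma\to0),\qquad \mathcal E\to\frac12\log\frac{T}{1+\log T}\quad(S\to\infty).$$
Thus no fixed bound on $\sigma_s/\sigma$, however small, can replace the smoothness condition of Shrestha and Fu. For scale, their final parameters $\sigma=0.1$ and $\sigma_s^2=0.1$ give $T=11$. With $S=100$, this gives $\mathcal E\approx0.55$.

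## 5 Related Works

The DC target is a restricted Gaussian oracle (Lee et al., 2021) for $p_1$. The case $T=\infty$ is the sampling stage of walk-jump sampling (Saremi and Hyvärinen, 2019).

Exponential lower bounds for non-log-concave sampling appear in Lee et al. (2018). For smooth potentials with bounded second moment, He and Zhang (2025) determine the complexity up to a constant factor in the exponent. Their hard instances modify a density inside one small ball, which is impossible for the analytic densities $p_1$ considered here.

The closest lower-bound technique is that of Xun and Price (2026). They show that polynomial-query diffusion sampling needs $\widetilde\Omega(\sqrt d)$ noise levels, a scale consistent with Theorem 3(b). We follow them in using a random codebook and coupling the algorithm to a run with uninformative answers. Two later preprints, arXiv:2612.27482 and arXiv:2612.31494, develop mixtures of codebooks with a base law to bound the query complexity of diffusion sampling. These works concern polynomial query counts when all noise levels are available. We cap the noise level, grant uniform accuracy, and identify the exponent. To our knowledge, neither the formula (4) nor an algorithm attaining it was known.

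Algorithm 1 is a sequential Monte Carlo sampler (Del Moral et al., 2006). Our analysis uses the distinguished-path construction of Andrieu et al. (2010). Golowich et al. (2026) give related guarantees under coverage assumptions on an approximate value function. What is new in our upper bound is the choice of jump and rescaling, and the proof that they attain the optimal exponent for every prior.

## 6 Conclusion

Without log-concavity, directional correction costs $\exp(d\mathcal E+o(d))$ score evaluations in the worst case, and no replacement for Langevin dynamics lowers this exponent. Efficient guarantees at a fixed mismatch must use further structure of the prior, or scores at higher noise levels.

**Limitations.** The results are worst-case over priors. They do not contradict the experiments of Shrestha and Fu, whose schedule begins at a high noise level. The upper bound assumes a Gaussian residual. The lower bound for arbitrary algorithms needs some oracle error, although it remains exponential for $\zeta=e^{-cd}$ with $c<\mathcal E$. For infinitely precise scores, we prove only the Langevin bound in Theorem 3(c).

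## A Preliminaries

### A.1 Notation

Write $\Gamma=1+S/T$ and $B=S-\lambda$, so that (3) reads $1+B=\Gamma e^\lambda$. The value of $C$ may change from line to line. The vectors $\xi,\xi'$ are independent standard Gaussians.

When $T=\infty$, take $Z$ independent of everything else and read every marginal or conditional density of $Z$ as one fixed positive density. Then $\Gamma=1$ and $q(\cdot\mid z)=\phi_{S+t_0}$. The proofs apply with coefficients replaced by their limits.

### A.2 Supporting Lemmas

**Lemma 1.** *With constants depending only on $S$:*

1. *$0<\lambda<\log(1+S)<S$ and $\lambda\asymp1-1/T$.*
2. *$\psi$ is increasing on $[0,S]$, $\psi(u)\asymp u^2$, and $\psi(u)\le u/2$.*
3. *$1+S/t_0=\Gamma e^{2\mathcal E}$, $t_0<T$, $t_0\le C$, and $0<\Delta_j\le C/d$.*

*Proof.* The left side of (3) increases in $\lambda$. It is below $1+S$ at $0$ and above it at $\log(1+S)$. Rewriting (3) as $\Gamma(e^\lambda-1)+\lambda=S(1-1/T)$ gives the rest of item 1.

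For item 2, put $y=u-u^2/S\in[0,u]$. Then $2\psi(u)=u^2/S+y-\log(1+y)$ lies between $u^2/S$ and $u^2/S+u^2/2$, and it is at most $u$. Also $2\psi'(u)=1-(1-2u/S)/(1+y)\ge0$.

For item 3, $a_0S=B$ gives
$$1+\frac S{t_0}=\frac{1+\lambda a_0+a_0B}{1+\lambda a_0}=\frac{1+B}{1+\lambda a_0}=\Gamma e^{2\mathcal E}.$$
Since $\mathcal E>0$, we get $t_0<T$. Finally, $t_j$ is the value at $\lambda_j$ of $(1-u/S)^{-2}+u/(1-u/S)$. This function has a positive, bounded derivative on $[0,\log(1+S)]$. ∎

**Lemma 2.** *Let $\nu$ be the density of a Gaussian with covariance $vI$, conditioned on a convex body $K$. For $0<\alpha<1$,*
$$\int\nu^\alpha\le(2\pi v)^{d(1-\alpha)/2}\alpha^{-d/2}.$$

*Proof.* Translate so that the Gaussian is centered. Let $F(\theta)=\log\int_K\phi_{v/\theta}$, and let $\nu_\theta$ be $\phi_{v/\theta}$ conditioned on $K$. Writing $h$ for differential entropy, differentiation gives
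$$\theta F'(\theta)-F(\theta)=h(\phi_{v/\theta})-h(\nu_\theta).$$
Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp and Lieb, 1976), and Gaussians maximize entropy for a given covariance. The right side is therefore nonnegative, so $F(\theta)/\theta$ is nondecreasing. The integral $\int\nu^\alpha$ equals the claimed bound times $e^{F(\alpha)-\alpha F(1)}\le1$. ∎

**Lemma 3.** *Let $Y=\xi^\top A\xi+b^\top\xi+c$, with $A$ symmetric and $\xi$ standard Gaussian. With probability at least $1-e^{-u}$,*
$$Y\le\mathbb EY+\sqrt{2u\operatorname{Var}Y}+2\|A\|u .$$

*Proof.* Diagonalize $A$ and use $-\frac12\log(1-2x)-x\le x^2/(1-2|x|)$ for $|x|<1/2$. For $0<\theta<1/(2\|A\|)$, this gives
$$\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le\frac{\theta^2\operatorname{Var}Y}{2(1-2\theta\|A\|)}.$$
The claim is the standard Chernoff bound for this estimate. ∎

## B Proof of Theorem 1

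We may assume $d\lambda\ge2$. Otherwise $d\mathcal E<1$ and the hypothesis of part (a) is empty for large $C$. In part (b), the inequality holds for large $d$.

### B.1 The Prior and the Oracle

Let $\mu$ be the uniform density on $\mathcal X$, and let $g$ be $\phi_B$ conditioned on $\mathcal X$. On $\mathcal X$ we have
$$\mu\le2\sqrt d\,(2\pi eS)^{-d/2}\le2\sqrt d\,\phi_S,\qquad g\ge(2\pi B)^{-d/2}e^{-Sd/(2B)}, \tag{5}$$
where the first inequality follows from Stirling's formula.

Draw codewords $x_1,\dots,x_m$ independently from $\mu$. For $\delta\in(0,1)$, set
$$p_{\rm data}=\delta\,g+(1-\delta)\,{\rm Unif}\{x_1,\dots,x_m\}.$$
Write $g_t=g*\phi_t$, and define
$$r_t(w)=\frac1m\sum_{i=1}^m\frac{\phi_t(w-x_i)}{g_t(w)},\qquad \tau=\frac{\zeta\delta}{1+2\sqrt{Sd}}.$$
Call $(w,t)$ *exposed* if $r_t(w)\ge\tau t$. The oracle returns $\nabla\log p_t(w)$ at exposed pairs and $\nabla\log g_t(w)$ at all others.

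Given an observation $w$ at level $t$, the posterior probability of the codebook is at most $r_t(w)/\delta$. Since $\mathcal X$ has diameter $2\sqrt{Sd}$, Tweedie's formula gives
$$\|\nabla\log p_t(w)-\nabla\log g_t(w)\|\le\frac{2\sqrt{Sd}\;r_t(w)}{\delta t}.$$
Hence Assumption 2 holds for every codebook.

Let $\mathcal M=\{w:(w,1)\text{ is exposed}\}$. The noisy codebook has density $r_1g_1$, so it puts mass at most $\tau\le\delta$ outside $\mathcal M$. Thus
$$p_1(\mathcal M)\ge1-2\delta. \tag{6}$$

### B.2 Exposed Points Are Hard to Find

Constants in this subsection depend only on $S$. Put $I_0=\frac d2\log\Gamma$. Let $b>0$ and suppose that $m\le e^{I_0+b+1}$. Define
$$F_{w,t}(x)=\min\Big\{1,\ \frac{\phi_t(w-x)}{m\tau t\,g_t(w)}\Big\}.$$
If $(w,t)$ is exposed, then $\sum_iF_{w,t}(x_i)\ge1$.

**Lemma 4.** *For all $w$ and all $t\in(0,1]$,*
$$m\int F_{w,t}\,d\mu\le\beta:=\frac{Cd}{\zeta\delta}\,e^{-d\mathcal E+C\lambda b}.$$

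*Proof.* Choose $\alpha$ by
$$1/\alpha=S/B+\lambda=1+\lambda(1+1/B).$$
Then $0<1-\alpha\le C\lambda$. Since $d\lambda\ge2$, we also have $d(1-\alpha)/2\ge\alpha$.

On $\mathcal X$, we have $\phi_t(w-x)/g_t(w)=\nu(x)/g(x)$, where $\nu$ is the posterior under the prior $g$. This posterior is a Gaussian of variance $v=Bt/(B+t)$ conditioned on $\mathcal X$. Note that $v\le t$ and $v\le v_1:=B/(1+B)$, so
$$t^{-\alpha}v^{d(1-\alpha)/2}\le v^{d(1-\alpha)/2-\alpha}\le Cv_1^{d(1-\alpha)/2}.$$
Using $\min\{1,y\}\le y^\alpha$, (5) and Lemma 2, we obtain
$$m\int F_{w,t}\,d\mu\le\frac{C\sqrt d}{\tau}\,e^{(1-\alpha)b}\,e^{d\Psi/2},$$
where
$$\Psi=(1-\alpha)\log(\Gamma v_1)-\log S-1+\alpha\Big(\log B+\frac SB\Big)-\log\alpha .$$
Now $\Gamma v_1=Be^{-\lambda}$ and $\alpha(\lambda+S/B)=1$. Therefore
$$\Psi=-\lambda+\log\frac{B}{\alpha S}=-\lambda+\log\Big(1+\frac{\lambda B}S\Big)=-2\mathcal E.\qquad∎$$

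Define the *blind run* of an algorithm by answering every query with $\nabla\log g_t$. Count its output as one more query, at level 1. Its queries depend only on $Z$ and the algorithm's random seed. If none is exposed, then by induction the true run equals the blind run, and its output lies outside $\mathcal M$.

**Lemma 5.** *Over the codebook, the input and the seed, the blind run has an exposed query with probability at most*
$$\delta+\frac{2\sqrt d}{b}+(N+1)\Big(1+\frac{e^{I_0+b}}m\Big)\beta .$$

*Proof.* With probability $\delta$, the signal comes from $g$. Otherwise, by symmetry, we may take $X=x_1$. The other codewords are then independent of the blind queries. By Lemma 4, their total contribution to $\mathbb E\sum_iF_{w,t}(x_i)$ is at most $\beta$ per query.

To handle $x_1$, let $\imath(x,z)=\log[\phi_T(z-x)/\phi_{S+T}(z)]$. Given $X=x$,
$$\imath(x,Z)=I_0+\frac{\|x+\sqrt T\xi\|^2}{2(S+T)}-\frac{\|\xi\|^2}2 .$$
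Its mean is $I_0-(Sd-\|x\|^2)/(2(S+T))$, and its variance is at most $d/2+d/4$. Since $\mathbb E_\mu(Sd-\|X\|^2)\le2S$, we have $\mathbb E|\imath(X,Z)-I_0|\le2\sqrt d$. Hence
$$\Pr\big(|\imath(X,Z)-I_0|>b\big)\le2\sqrt d/b. \tag{7}$$

On $\{\imath\le I_0+b\}$, the joint density of $(X,Z)$ is at most $e^{I_0+b}\mu(x)\phi_{S+T}(z)$. Under this product measure, $x$ is independent of the queries. The contribution of $x_1$ on this event is therefore at most $e^{I_0+b}\beta/m$ per query. Markov's inequality and a union bound finish the proof. ∎

### B.3 Main Proof

**Part (a).** Take $\delta=\epsilon/5$, $b=2\sqrt d/\delta$ and $m=\lceil e^{I_0+b}\rceil$. For large enough $C$, the hypothesis gives $2(N+1)\beta\le\delta$. By Lemma 5, some codebook has $\Pr(\widehat W\in\mathcal M)\le3\delta$. By (6), the total variation distance is at least $1-5\delta$.

**Part (b).** Take $\delta=1/d$, $b=d^{3/4}$ and $m=\lceil e^{I_0-2b}\rceil$. By Lemma 5, the true and blind runs agree with probability $1-o(1)$.

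Write $v_T=ST/(S+T)$. If $X$ had law $\phi_S$, then $X$ given $Z$ would be Gaussian with covariance $v_TI$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass (Anderson, 1955). Using $\mu\le2\sqrt d\,\phi_S$, the blind output therefore satisfies
$$\Pr\big(\|\widehat X-X\|^2\le(d-d^{3/4})v_T\big)\le\delta+2\sqrt d\,\Pr(\chi_d^2\le d-d^{3/4})=o(1).$$
So the true output also has such a small error with probability $o(1)$.

Next, use threshold decoding (Shannon, 1957). Return the codeword with $\imath(x_i,Z)\ge I_0-b$ if there is exactly one, and return $0$ otherwise. By (7), the true codeword passes with probability $1-o(1)$. Since $\int\phi_S(x)e^{\imath(x,z)}dx=1$, another codeword passes with probability at most
$$(m-1)\,2\sqrt d\,e^{-I_0+b}\le2\sqrt d\,e^{-b}=o(1).$$

Choose a codebook for which the decoder's failure probability and the algorithm's small-error probability are both $o(1)$. The decoder has mean squared error at most $4Sd\cdot o(1)$, and the conditional mean does at least as well. The algorithm has mean squared error at least $(1-o(1))dv_T$. ∎

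## C Proof of Theorem 2

Set $\delta=\epsilon^2/16$. Define the *true path* by $W_d=W$, $W_{j-1}=W_j+\mathcal N(0,\Delta_jI)$ and $Z=W_0+\mathcal N(0,(T-t_0)I)$, with independent increments. Then $W_j\sim p_{t_j}$. We write $p(\cdot\mid\cdot)$ for conditional densities of this path.

### C.1 Likelihood Ratios Along the True Path

**Lemma 6.** *Let $\Lambda=d^C\exp(d\mathcal E+C\lambda\sqrt{d\log d})$. With probability at least $1-\delta$, all the ratios*
$$R_0=\frac{p(W_0\mid Z)}{q(W_0\mid Z)},\qquad R_j=\frac{p_{t_j}(W_j)}{a_{j-1}^d\,p_1(a_{j-1}W_{j-1})}\quad(1\le j\le d)$$
*are at most $\Lambda$.*

*Proof.* We compare with the ratios that would arise if the prior were a point mass at $X$:
$$e^{Y_0}=\frac{p(W_0\mid Z,X)}{q(W_0\mid Z)},\qquad e^{Y_j}=\frac{\phi_{t_j}(W_j-X)}{a_{j-1}^d\,\phi_1(a_{j-1}W_{j-1}-X)}.$$
Integrating first over $W_0$ gives $\mathbb E[R_0e^{-Y_0}]=1$. For $j\ge1$ and $a=a_{j-1}$,
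$$\mathbb E[R_je^{-Y_j}]=\iint p_{t_j}(w')\,\phi_{\Delta_j}(w-w')\,\frac{\int\phi_1(aw-x)\,p_{\rm data}(dx)}{p_1(aw)}\,dw\,dw'=1 .$$
So for each $j$, we have $\log R_j\le Y_j+u$ with probability at least $1-e^{-u}$.

We show below that, given $X=x$, each $Y_j$ has the form
$$Y=-d\log c_3+\tfrac12\big\|c_1x/\sqrt S+c_2\xi'+c_3\xi\big\|^2-\tfrac12\|\xi\|^2$$
with bounded coefficients. Since $\|x\|^2\le Sd$, any such variable satisfies
$$\mathbb EY\le\tfrac d2\big(c_1^2+c_2^2+c_3^2-1-\log c_3^2\big),\qquad \operatorname{Var}Y\le Cd\big(c_1^2+c_2^2+(c_3^2-1)^2\big).$$

*The case $j=0$.* The two Gaussians in $Y_0$ have variance ratio
$$\frac{t_0(S+T)}{T(S+t_0)}=e^{-2\mathcal E}$$
by Lemma 1. Their means differ by $(1-t_0/T)(x-SZ/(S+T))$. Substituting $Z=x+\sqrt T\xi'$ gives
$$c_3^2=e^{-2\mathcal E},\qquad c_1^2=(1-c_3^2)\frac T{S+T},\qquad c_2^2=(1-c_3^2)\frac S{S+T}.$$
Thus $\mathbb EY_0\le d\mathcal E$. Since $1-c_3^2\le2\mathcal E\le C\lambda^2$, the variance is at most $C\lambda^2d$.

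*The case $j\ge1$.* Here
$$c_1^2=\lambda_{j-1}^2/S,\qquad c_2^2=a^2\Delta_j,\qquad c_3^2=a^2t_j .$$
We have $c_2^2+c_3^2=1+\lambda_{j-1}a$ and $c_1^2+c_2^2+c_3^2=1+\lambda_{j-1}$. Hence
$$\mathbb EY_j\le d\,\psi(\lambda_{j-1})+\tfrac d2\log(t_{j-1}/t_j)\le d\mathcal E+C,$$
and the variance is at most $C(\lambda^2d+1)$.

Apply Lemma 3 conditionally on $X$, with $u=\log(2(d+1)/\delta)$, and take a union bound. ∎

### C.2 Estimating the Weights

Set $n=\lceil4d(d+1)\Lambda/\delta^2\rceil$, so that $\log n\le Cd$. With probability at least $1-\delta$, the mean of $q(\cdot\mid Z)$ and all $n(d+1)$ standard Gaussian vectors used by the algorithm have norm at most $C\sqrt d$. This follows from Markov's inequality and Gaussian concentration. Since $\sum_j\sqrt{\Delta_j}\le C\sqrt d$, all particles then lie in a centered ball of radius $\varrho=Cd$.

The identity $\nabla^2\log p_1(w)=\operatorname{Cov}(X\mid W=w)-I$ gives $\|\nabla^2\log p_1\|\le1+Sd$. Consequently, for $\|w\|\le\varrho$,
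$$\Big|\log\frac{p_1(0)\,\hat p(w)}{p_1(w)}\Big|\le\frac{(1+Sd)\varrho^2}{H}+\zeta\varrho\le\delta,$$
provided $H=\lceil Cd^3\rceil$ and $\zeta\le1/(Cd)$.

Let $\tilde p=p_1(0)\hat p$ inside the ball and $\tilde p=p_1$ outside. Replacing $\hat p$ by $\tilde p$ changes the run with probability at most $\delta$, so we analyze this modified run. Put $f_j(w)=a_j^d\tilde p(a_jw)$. Then $e^{-\delta}\le\tilde p/p_1\le e^\delta$ everywhere, and $\int f_j\le e^\delta\le2$.

### C.3 Main Proof

**Step 1: Unbiasedness.** Multiplying all weights in a generation by a common factor has no effect. We may therefore take
$$\omega_0^i=\frac{f_0(w_0^i)\,\phi_{T-t_0}(Z-w_0^i)}{p_T(Z)\,q(w_0^i\mid Z)},\qquad \omega_j^i=\frac{f_j(w_j^i)}{f_{j-1}(\text{parent of }w_j^i)} .$$
Let $\Pi_{-1}=1$ and $\Pi_j=\prod_{l\le j}\big(\frac1n\sum_i\omega_l^i\big)$. For a function $\varphi\ge0$, define
$$U_j(\varphi)=\frac{\Pi_{j-1}}n\sum_i\omega_j^i\,\frac{\varphi(w_j^i)}{f_j(w_j^i)},\qquad V_j=U_j(p_{t_j}).$$

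Let $P$ be the joint law of $Z$, the particles, their parent indices and the output index. Given $Z$ and the generations up to $j$, each of the $n$ terms of $U_{j+1}(\varphi)$ has mean
$$\tfrac1n\,U_j(\varphi*\phi_{\Delta_{j+1}}). \tag{8}$$
Also $\mathbb E_PU_0(\varphi)=\int\varphi$. By induction, $\mathbb E_PU_j(\varphi)=\int\varphi$ for all $j$. In particular, $\mathbb E_P\Pi_j=\mathbb E_PU_j(f_j)\le2$.

**Step 2: Planting the true path.** Define a second law $Q$ on the same space. Draw the true path and independent uniform indices $i_0,\dots,i_d$. Set $w_j^{i_j}=W_j$, with parent $i_{j-1}$ when $j\ge1$. Generate all other particles as in the algorithm, and output the index $i_d$. Under $Q$, the input and output have exactly the law of $(Z,W)$.

Compare the two densities on $Z$ and the generations up to $j\ge1$, for a fixed value of $i_j$. All factors off its ancestral line cancel. Along the line, the weights telescope. Writing
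$$D=\frac{\phi_{T-t_0}(Z-W_0)}{p_T(Z)}\prod_{l=1}^j\phi_{\Delta_l}(W_l-W_{l-1}),$$
the remaining factors are
$$\frac{D\,p_{t_j}(W_j)}{n^{j+1}}\ \text{ under }Q,\qquad \frac{D\,f_{j-1}(W_{j-1})}{n^j\,\Pi_{j-1}}\ \text{ under }P .$$
Their ratio is
$$\frac{\Pi_{j-1}}n\,\frac{p_{t_j}(W_j)}{f_{j-1}(W_{j-1})}, \tag{9}$$
which is the $i_j$-th term of $V_j$. For $j=0$, the ratio is $R_0/n$, again the corresponding term of $V_0$.

Summing over $i_j$ shows that $V_j$ is the density of $Q$ with respect to $P$ on $Z$ and the generations up to $j$. Dividing (9) at $j=d$ by the selection probability $\omega_d^{i_d}/\sum_i\omega_d^i$ gives the density on the full space:
$$L=\frac{dQ}{dP}=\Pi_d\,\frac{p_1(W_d)}{f_d(W_d)}\le e^{2\delta}V_d. \tag{10}$$

**Step 3: The planted path has little effect.** We have $\mathbb E_Q[\Pi_j/V_j]=\mathbb E_P\Pi_j\le2$. So the event $A_j=\{\Pi_j\le2dV_j/\delta\}$ has $Q$-probability at least $1-\delta/d$.

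Let $G_0$ be the event of Lemma 6 for the planted path, and set $G_{j+1}=G_j\cap A_j$. Then $Q(G_d)\ge1-2\delta$.

Under $Q$, condition on $Z$, the whole planted path, its indices, and the generations up to $j$. These determine $G_{j+1}$. By (8), the unplanted terms of $V_{j+1}$ have total conditional mean at most $V_j$. By (9), on $G_{j+1}$ the planted term is at most
$$\frac{2\Lambda\,\Pi_j}{n}\le\frac{\delta}{d+1}\,V_j .$$
Therefore
$$\mathbb E_Q[V_{j+1}\mathbf 1_{G_{j+1}}]\le\Big(1+\frac\delta{d+1}\Big)\mathbb E_Q[V_j\mathbf 1_{G_j}].$$
Likewise $\mathbb E_Q[V_0\mathbf 1_{G_0}]\le1+\Lambda/n\le1+\delta/(d+1)$. With (10), we get $\mathbb E_Q[L\mathbf 1_{G_d}]\le e^{3\delta}$. Hence
$$\mathbb E_P(L\mathbf 1_{G_d}-1)^2=\mathbb E_Q[L\mathbf 1_{G_d}]-2Q(G_d)+1\le e^{3\delta}-1+4\delta\le8\delta .$$
It follows that
$${\rm TV}(P,Q)=\mathbb E_P(1-L)_+\le\mathbb E_P|1-L\mathbf 1_{G_d}|\le\sqrt{8\delta}.$$

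Including the modification in Appendix C.2, the total error is at most $\sqrt{8\delta}+\delta\le\epsilon$. The algorithm makes $n(d+1)H$ queries, which is within the stated bound. ∎

## D Proof of Theorem 3

**Part (a).** Condition (2) implies ${\rm TV}({\rm Law}(\widehat W),p_1)\le\epsilon$. Apply Theorem 1(a) with $(1-\epsilon)/2$ in place of $\epsilon$, together with Theorem 2. For large $d$, they give
$$d\mathcal E-C\lambda\sqrt d-C\log d-\log\tfrac1\zeta\ \le\ \log(N^*+1)\ \le\ d\mathcal E+C\lambda\sqrt{d\log d}+C\log d. \tag{11}$$
Divide by $d$ and take the limit.

**Part (b).** By (11) and $\mathcal E\asymp\lambda^2$, we have $\log(N^*+1)=O(\log d)$ if and only if $d\lambda^2=O(\log d)$. By Lemma 1, $\lambda\asymp\sigma_s^2/(\sigma^2+\sigma_s^2)$, which gives the claim.

**Part (c).** Put $\zeta=\epsilon/\sqrt{J+1}$. Iteration (1), with $\hat s$ in place of the score, is a $J$-query algorithm. For large $d$, it satisfies the hypothesis of Theorem 1(a) with $\epsilon/2$. So for some prior and oracle, its output law is at distance at least $1-\epsilon/2$ from $p_1$.

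From a common state, one step with $\hat s$ and one step with the exact score are Gaussians of variance $2\eta$ whose means differ by at most $\eta\zeta$. By the chain rule, the Kullback–Leibler divergence between the two runs is at most $J\eta\zeta^2/4\le\epsilon^2/4$. Pinsker's inequality bounds their total variation distance by $\epsilon/2$, and the triangle inequality completes the proof. ∎
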